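# On the Capacity of MIMO Z-Interference Channels with an Orthogonal Direct Link at High Interferer Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian multiple-input-multiple-output Z-interference channel (MIMO ZIC) with square invertible channel matrices is studied without assuming that the interference is weak or strong. When the direct matrix of the interfered user is orthogonal, the capacity region and the sum-rate capacity are determined to within an explicit gap that is inversely proportional to the interferer's power. Gaussian rate splitting with power control achieves the resulting region. For a general direct matrix and finite powers, sufficient conditions are given under which rate splitting achieves the sum-rate capacity exactly. The converses rest on an extremal inequality for sums of two arbitrary independent random vectors.

## I. Introduction

The Z-interference channel is the two-user interference channel in which only one receiver hears the other transmitter. In the scalar Gaussian case the cross link is either strong or weak, and the sum-rate capacity is known in both cases [2]–[4].

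Shang, Chen, Kramer and Poor [1] extended these results to the MIMO ZIC
$$\mathbf y_1=\mathbf H_1\mathbf x_1+\mathbf H_2\mathbf x_2+\mathbf z_1,\qquad \mathbf y_2=\mathbf H_4\mathbf x_2+\mathbf z_2. \tag{1}$$
Here the matrices are real, $d\times d$ and invertible, the noises are standard Gaussian, and user $j$ has average power at most $P_j>0$. They showed that treating interference as noise is sum-rate optimal if $\mathbf H_2^T\mathbf H_2\prec\mathbf H_4^T\mathbf H_4$, and that decoding it is optimal if $\mathbf H_2^T\mathbf H_2\succeq\mathbf H_4^T\mathbf H_4$.

For $d>1$ these two cases are not exhaustive. Let $a_1,\dots,a_d$ be the eigenvalues of
$$\mathbf N=\mathbf H_2(\mathbf H_4^T\mathbf H_4)^{-1}\mathbf H_2^T .$$
The conditions of [1] require all the $a_i$ to lie on the same side of $1$. Later work enlarged the classes in which one of the same two strategies is optimal [5]–[7]. For general matrices the capacity region is known to within a constant gap that depends on the number of antennas [8], [9]. Fading channels with both weak and strong states are discussed in [10].

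When the $a_i$ lie on both sides of $1$, the sum rate depends on a whole rate trade-off in the weak directions. That trade-off is difficult even for $d=1$. Its corner points are known [4], [11], and power control improves the Gaussian rates between them [12]. Costa, Nair, Ng and Wang [13] conjectured that Gaussian inputs maximize the relevant entropy functional at fixed power. This holds for some parameters [14] and fails for others [15]. For two-sided channels, a counterexample to the optimality of Gaussian Han–Kobayashi coding with power control is given in [16].

In this paper we prove an extremal inequality with power control for an arbitrary spectrum $a_1,\dots,a_d$. For orthogonal $\mathbf H_1$ and all invertible $\mathbf H_2,\mathbf H_4$, it gives the capacity region to within $O(1/P_2)$ when the other parameters are fixed. For general invertible $\mathbf H_1$ we obtain exact sum-rate capacities under conditions on the covariance matrices. We do not determine the exact capacity region at finite power.

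Sections II and III contain the results and their proofs. Section IV gives two examples, and Section V concludes.

We use the following notation.

- Logarithms are natural, and $h$ and $D$ denote differential and relative entropy.
- $|\cdot|$ is the determinant of a matrix or the norm of a vector, and $\|\cdot\|$ is the operator norm.
- $Z$ and $Z'$ are standard Gaussian vectors, independent of each other and of the signals.
- $\varphi(u)=\log u-1+1/u$ for $u\ge1$, and $\varphi(u)=0$ for $0\le u\le1$.

For $x\ge0$ and $\beta>0$ we have
$$\varphi(x/\beta)=\max_{p\ge0}\,[\log(1+px)-\beta p],\qquad x\varphi(x/\beta)=\max_{\gamma\ge\beta}\Big[x\log\frac\gamma\beta-\gamma+\beta\Big]. \tag{2}$$

## II. Main Results

**Theorem 1.** Let $X$ and $W$ be independent vectors in $\mathbb R^m$ with finite second moments, and let $a_1,\dots,a_m>0$. Put
$$S=X+\operatorname{diag}(\sqrt{a_i})Z',\qquad T=X+Z,\qquad Y=T+W .$$
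Then for all $\lambda,\beta>0$,
$$\lambda[h(Y)-h(T)]+h(S)-h(T)-\frac{\lambda\beta}2E|W|^2\le\frac12\sum_{i=1}^m\max_{0\le x\le1}\Big[\lambda\varphi(x/\beta)+\log\big(1+(a_i-1)x\big)\Big]. \tag{3}$$

*Remark 1:* The bound is sharp. By (2), it is the supremum of the left side over Gaussian inputs with independent coordinates, where $x=1/(1+\operatorname{Var}X_i)$. The limit $\lambda\to0$ is a worst-noise inequality of the kind used in [1, Lemma 6] and [17]. The power of $W$ is priced rather than fixed, so (3) is consistent with the counterexamples in [15].

Let $\mathcal T$ be the closure of the set of pairs
$$r=\frac12E\sum_{i=1}^d\log(1+p_ix_i),\qquad \sigma=\frac12E\sum_{i=1}^d\log\big(1+(a_i-1)x_i\big).$$
Here $p_i\ge0$ and $x_i\in[0,1]$ are random variables with finitely many values, and $E\sum_ip_i\le P_1$. The set $\mathcal T$ is compact and convex. Define
$$\mathcal R(c)=\bigcup_{(r,\sigma)\in\mathcal T}\big\{(R_1,R_2)\in\mathbb R_+^2:\ R_1\le r,\ \ R_2\le c,\ \ R_1+R_2\le c+\sigma\big\}.$$

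**Theorem 2.** In (1), let $\mathbf H_1$ be orthogonal and let $\mathbf H_2,\mathbf H_4$ be any invertible matrices. Put
$$C_0=\frac12\log\Big|\frac{P_2}d\mathbf H_4\mathbf H_4^T\Big|,\qquad \epsilon=\frac{d(d+P_1)}{2P_2}\max\big\{\|\mathbf H_2^{-1}\|^2,\|\mathbf H_4^{-1}\|^2\big\}.$$
Then the capacity region $\mathcal C$ and the sum-rate capacity $C^*$ satisfy
$$\mathcal R(C_0-\epsilon)\subseteq\mathcal C\subseteq\mathcal R(C_0+\epsilon),\qquad \Big|C^*-C_0-\max_{(r,\sigma)\in\mathcal T}\min\{r,\sigma\}\Big|\le\epsilon .$$
The inner bound is achieved by Gaussian Han–Kobayashi coding with coded time sharing.

Theorem 2 connects the two cases of [1]. The choice $x_i=0$ treats the interference in direction $i$ as noise, and $x_i=1$ decodes it. Intermediate values decode part of it.

*Remark 2:* A scalar factor in $\mathbf H_1$ can be absorbed into $P_1$. Theorem 2 also applies to every invertible $\mathbf H_1$ if the constraint on user 1 is placed on its received power $E|\mathbf H_1\mathbf x_1|^2$.

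For the next result, let $\mathbf S_1\succ0$ and $\mathbf S_2\succeq\mathbf S_0\succeq0$. These are the two input covariances and the covariance of the private part of user 2. Put $\mathbf Q=\mathbf H_2\mathbf S_0\mathbf H_2^T$, $\mathbf K=\mathbf I+\mathbf Q$ and $\mathbf P=\mathbf H_1\mathbf S_1\mathbf H_1^T$. Rate splitting achieves the sum rate $\min\{C_a,C_b\}$, where
$$C_a=\tfrac12\log\frac{|\mathbf I+\mathbf P+\mathbf H_2\mathbf S_2\mathbf H_2^T|\,|\mathbf I+\mathbf H_4\mathbf S_0\mathbf H_4^T|}{|\mathbf K|},\qquad C_b=\tfrac12\log\frac{|\mathbf K+\mathbf P|\,|\mathbf I+\mathbf H_4\mathbf S_2\mathbf H_4^T|}{|\mathbf K|}.$$

**Theorem 3.** Let the matrices in (1) be any invertible matrices. Suppose that $C_a=C_b$ and that the following hold for some $\lambda>0$.

1. The matrix $\mathbf M=(1+\lambda)\mathbf K^{-1}-\lambda(\mathbf K+\mathbf P)^{-1}-(\mathbf Q+\mathbf N)^{-1}$ satisfies $\mathbf M\succeq0$ and $\mathbf M\mathbf Q=0$.
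2. With $\mathbf S_0$ fixed, $(\mathbf S_1,\mathbf S_2)$ maximizes the concave function $C_a+\lambda C_b$ over all covariance pairs that meet the power constraints.
3. Every eigenvalue $\gamma$ of $\mathbf K^{-1}\mathbf P$ satisfies $\lambda\varphi(1+\gamma)\ge\log\big(1+\frac{\lambda\gamma}{1+\gamma}\big)$.

Then $C^*=C_a$.

Conditions 1 and 2 express stationarity among Gaussian inputs. Condition 3 holds for every $\lambda$ if all the eigenvalues are at least $3.93$.

## III. Proof of the Main Results

### A. Preliminaries

The converse uses the independence of $W$ and $T$ only through the relation $E[Y|T]=T$ for centered $W$. We maximize entropy under this relation, which is a nonlinear form of water-filling. We then lower the water level in small steps and obtain a nested decomposition of the score of $T$.

Let $T=X+\sqrt v\,Z$, where $v>0$ and $E|X|^2<\infty$. Let $p$ be its density and $\rho=-\nabla\log p(T)$. Then $\rho\in L^2$, $E\rho_iT_i=1$, and $\log p(y)+|y|^2/(2v)$ is convex.

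Let $\mathbf B=\operatorname{diag}(\beta_i)\succ0$. Call $w$ a *$\mathbf B$-weight* if it has at most quadratic growth and $w(y)-\frac12y^T\mathbf By$ is convex. Define
$$\Psi(T,w)=\inf\Big\{D(p\,\|\,e^{\psi-w}):\ \psi:\mathbb R^m\to\mathbb R\text{ convex},\ \int e^{\psi-w}=1\Big\}.$$
We write $\Psi(T,\mathbf B)$ when $w=\frac12y^T\mathbf By$.

**Lemma 1.** If $Y\in L^2$ has a density and $E[Y|T]=T$, then
$$h(Y)-h(T)\le\Psi(T,w)+E[w(Y)-w(T)]. \tag{4}$$
The infimum defining $\Psi$ is attained by some $\psi$ of at most quadratic growth. There is a $Y^*\in L^2$ with density $e^{\psi-w}$ and $E[Y^*|T]=T$ that gives equality in (4). It satisfies $E\psi(Y^*)=E\psi(T)$, and $\nabla\psi(Y^*)=\nabla\psi(T)$ almost surely.

The proof is in the Appendix. It parallels the theory of log-concave projections [18]. The level sets of $\nabla\psi$ play the role of the convex cells in martingale transport [19].

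Put $\Xi=\nabla\psi(T)$ and $\pi_i=E(Y_i^*-T_i)^2$. Write $F^\circ=F-E[F|\Xi]$, and let $\Gamma$ be the covariance matrix of $(\rho^\circ,T^\circ)$. For a polynomial $f(x)=\alpha_2x^2+\alpha_1x+\alpha_0$, put
$$\langle f,\Gamma\rangle_i=\alpha_2E(\rho_i^\circ)^2+\alpha_1E\rho_i^\circ T_i^\circ+\alpha_0E(T_i^\circ)^2 .$$
This expression is linear in $\Gamma$. It is nonnegative whenever $\Gamma\succeq0$ and $f\ge0$ on $\mathbb R$.

**Lemma 2.** For every $\mathbf B$-weight,
$$\beta_i\pi_i\le1-\beta_i\langle1,\Gamma\rangle_i\quad\text{for each }i, \tag{5}$$
$$\sum_i\beta_i\pi_i\le\sum_i\langle x-\beta_i,\Gamma\rangle_i, \tag{6}$$
$$\sum_i\langle1/v-x,\Gamma\rangle_i\ge0. \tag{7}$$
If $w=\frac12y^T\mathbf By$, then $\zeta=\rho-\mathbf BT+\Xi$ satisfies
$$E\zeta_i\Xi_i\le0\quad\text{for each }i. \tag{8}$$

The proof is in the Appendix. Inequality (6) controls only a sum over the coordinates. Inequality (5) is what allows different directions to be treated differently.

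**Lemma 3.** Let $\Gamma_0$ be the matrix $\Gamma$ for $w=\frac12y^T\mathbf By$. Let $f_i$ be quadratic polynomials that are nonnegative on $\mathbb R$, and let $c_i\ge0$. Assume one of the following.

- (I) $f_i(x)+c_ix\ge x\varphi(x/\beta_i)$ for all $i$ and all $x\ge0$.
- (II) $f_i=f$, $\beta_i=\beta$ and $c_i=0$ for all $i$, and $f(x)\ge x\varphi(x/\beta)$ on $[0,1/v]$.

Then
$$2\Psi(T,\mathbf B)\le\sum_i\big(\langle f_i,\Gamma_0\rangle_i+c_i\big).$$

*Proof:* Define $\beta_i(s)=\beta_ie^{c_is}$ for $0\le s\le1$, and $\beta_i(s)=\beta_ie^{c_i+s-1}$ for $s\ge1$. Choose an integer $\bar s\ge2$ with $\beta_i(\bar s)\ge1/v$ for all $i$. Let $1/\delta$ be an integer and put $\mathbf B_j=\operatorname{diag}(\beta_i(j\delta))$.

Starting from $w_0=\frac12y^T\mathbf By$, define
$$w_{j+1}=\tfrac12y^T\mathbf B_{j+1}y+\Lambda_j\psi_j,\qquad\Lambda_j>0 .$$
An index $j$ marks the objects that belong to $w_j$, and $\Psi_j=\Psi(T,w_j)$. At the last step $\log p+w_j$ is convex, so $\Psi_j=0$ there.

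Apply (4) to $Y_j^*$ with the weight $w_{j+1}$. The term $\Lambda_j\psi_j$ contributes nothing, because $E\psi_j(Y_j^*)=E\psi_j(T)$. Compare with the equality case for $w_j$, and apply Jensen's inequality to the extra convex term of $w_j$. This gives
$$2(\Psi_j-\Psi_{j+1})\le\sum_i\big[\beta_i((j+1)\delta)-\beta_i(j\delta)\big]\pi_{j,i}. \tag{9}$$

We claim that $\Gamma_{j+1}\preceq\Gamma_j+\delta^2\mathbf I$ if $\Lambda_j$ is large enough. The trial function $\Lambda_j\psi_j+\text{const}$ bounds $\Psi_{j+1}$ independently of $\Lambda_j$. Since $E|\log(p/q)(T)|\le D(p\|q)+2$ for any density $q$, the difference $\psi_{j+1}-\Lambda_j\psi_j$ stays bounded in $L^1(p)$.

By convexity, $\psi_{j+1}/\Lambda_j\to\psi_j$ locally uniformly as $\Lambda_j\to\infty$. Hence $\Xi_{j+1}/\Lambda_j\to\Xi_j$ almost surely. Approximate $E[(\rho,T)|\Xi_j]$ in $L^2$ by a bounded continuous function of $\Xi_j$, and evaluate that function at $\Xi_{j+1}/\Lambda_j$. This estimator proves the claim. We choose each $\Lambda_j$ accordingly.

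The matrices $\Gamma_j-j\delta^2\mathbf I$ are bounded and nonincreasing. By Helly's theorem, along a sequence $\delta\to0$ the corresponding step functions converge to a nonincreasing $\Gamma(s)$. It satisfies $0\preceq\Gamma(s)\preceq\Gamma_0$ and (7).

Sum (9), using (5) for $s<1$ and (6) for $s\ge1$. In the limit,
$$2\Psi_0\le\sum_i\Big[c_i-\int_0^1\beta_i'(s)\langle1,\Gamma(s)\rangle_i\,ds+\int_1^{\bar s}\langle x-\beta_i(s),\Gamma(s)\rangle_i\,ds\Big].$$
Write $\Gamma(s)=\Omega((s,\bar s])$ for almost every $s$, where $\Omega$ is a positive semidefinite matrix measure on $[0,\bar s]$ of total mass $\Gamma_0$. Fubini's theorem gives
$$2\Psi_0\le\sum_i\Big[c_i+\int\langle q_{i,s},\Omega(ds)\rangle_i\Big],\qquad q_{i,s}(x)=(s-1)_+x-\beta_i(s)+\beta_i .$$

If $x\le0$ or $s\le1$, then $q_{i,s}(x)\le0\le f_i(x)$. Otherwise (2) gives $q_{i,s}(x)+c_ix\le x\varphi(x/\beta_i)$. In case (I) we therefore have $q_{i,s}\le f_i$ on $\mathbb R$, and the lemma follows.

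In case (II), the convex function $f-q_s$ is nonnegative on $(-\infty,1/v]$. Put $\kappa(s)=\big((s-1)_+-f'(1/v)\big)_+$. Then
$$f(x)-q_s(x)\ge\kappa(s)(1/v-x)\quad\text{on }\mathbb R .$$
The function $\kappa$ is nonnegative, continuous and nondecreasing. Hence (7) implies $\sum_i\int\kappa(s)\langle1/v-x,\Omega(ds)\rangle_i\ge0$, which completes the proof. ∎

We next integrate Lemma 3 along the heat flow. For positive numbers $(k,t,\beta,\lambda)$ with $\beta<z:=1/(k+t)$, put
$$c=\lambda\varphi(z/\beta)-\log(1+t/k),\qquad \mu=\lambda(z-\beta)-zt/k .$$
Call the quadruple *type I* if $\mu=0$ and $c\ge0$. Call it *type II* if $\mu\ge0$ and $c=0$.

**Lemma 4.** Let $(k,t^*,\beta^*,\lambda^*)$ have type I or II. There is a $C^1$ path $(k,t,\beta(t),\lambda(t))$, $0<t\le t^*$, of the same type that ends at this quadruple and has the following properties.

- $\lambda'>0$ and $c'\ge0$.
- As $t\to0$, we have $\lambda\to0$ and $c\to0$, and $\log\beta$ stays bounded.
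- With $\theta=(1/\beta)'$, the polynomial $f(x)=x^2+\lambda(x-\beta)(x-\theta\beta)$ is nonnegative on $\mathbb R$.
- $f(x)+c'x\ge\lambda'x\varphi(x/\beta)$, for all $x\ge0$ in type I and for $0\le x\le z$ in type II.

The proof is in the Appendix.

**Lemma 5.** Let $S=X+\sqrt v\,Z'$ and $T=S+\operatorname{diag}(\sqrt{t_i})Z$. Suppose that the quadruples $(k_i,t_i,\beta_i,\lambda)$ all have type I, or that they are all equal and have type II with $k_i=v$. Then
$$2\lambda\Psi(T,\mathbf B)+2h(S)-2h(T)\le\sum_ic_i .$$

*Proof:* Parametrize the paths of Lemma 4 by the common variable $\lambda$, and let a dot denote $d/d\lambda$. Let $\Theta(\lambda)$ be the left side minus the right side along these paths.

A Gaussian trial density shows that $\Psi$ is bounded. Also $h(T)\ge h(S)$, so $\limsup_{\lambda\to0}\Theta\le0$.

After rescaling $T$ by $\mathbf B^{1/2}$, the weight is $|y|^2/2$. The gradient bound (12) on minimizers is then uniform on compact $\lambda$-intervals. Thus $\Theta$ is locally Lipschitz, and it suffices to show that its upper right derivative is nonpositive.

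Fix $\lambda$ and let $V=\frac12y^T\mathbf By-\psi$ be optimal, so that $\zeta=\rho-\nabla V(T)$. At a nearby $\tilde\lambda$ use the trial density $|\mathbf D|e^{-V(\mathbf Dy)}$, where $\mathbf D^2=\mathbf B(\tilde\lambda)\mathbf B(\lambda)^{-1}$. Differentiate, using de Bruijn's identity and
$$\rho_i=E[Z_i|T]/\sqrt{t_i},\qquad \dot\beta_i=-\theta_i\beta_i^2\dot t_i .$$
The upper right derivative of $\Theta$ is then at most
$$2\Psi-\sum_i\dot t_i\,E\big[\rho_i^2+\lambda\zeta_i(\rho_i-\theta_i\beta_iT_i)\big]-\sum_i\dot c_i. \tag{10}$$

Split each variable into its centered part and its conditional mean given $\Xi$, denoted by a bar. Since $\zeta_i^\circ=\rho_i^\circ-\beta_iT_i^\circ$, the centered parts contribute $\langle f_i,\Gamma_0\rangle_i$ to the expectation in (10). For the means we have
$$\bar\rho_i-\theta_i\beta_i\bar T_i=\theta_i(\bar\zeta_i-\Xi_i)+(1-\theta_i)\bar\rho_i .$$
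Here $\theta_i\ge0$, because $f_i(0)\ge0$. By (8), the means contribute at least
$$E\big[\bar\rho_i^2+\lambda\theta_i\bar\zeta_i^2+\lambda(1-\theta_i)\bar\zeta_i\bar\rho_i\big].$$
The integrand is the homogeneous form of $f_i$ at $(\bar\rho_i,(\bar\rho_i-\bar\zeta_i)/\beta_i)$, so it is nonnegative.

Finally, apply Lemma 3 with the polynomials $\dot t_if_i$ and the constants $\dot c_i$. In type II the Gaussian component of $T$ has variance $v+t=1/z$, as case (II) requires. Therefore (10) is nonpositive. ∎

### B. Proof of Theorem 1

We may center $W$. By (4), it suffices to bound
$$F(a)=2\lambda\Psi(T,\beta\mathbf I)+2h(S)-2h(T)$$
by $\sum_i\max_{0\le x\le1}g_{a_i}(x)$, where $g_a(x)=\lambda\varphi(x/\beta)+\log(1+(a-1)x)$. We may assume $\beta<1$, since (3) for $\beta\ge1$ follows by letting $\beta\uparrow1$.

In each $a_i$, the function $F(a)$ is nondecreasing. The function $F(a)-\sum_i\log a_i$ is nonincreasing, because it equals $2I(X;S)$ plus a constant. Also $g_a(0)=0$ and $g_a(1)=\lambda\varphi(1/\beta)+\log a$.

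It is therefore enough to find $a_i'>0$ and $z_i\in[0,1]$ with
$$F(a')\le\sum_ig_{a_i'}(z_i), \tag{11}$$
such that for each $i$ one of the following holds:

- $a_i=a_i'$;
- $a_i>a_i'$ and $z_i=1$;
- $a_i<a_i'$ and $g_{a_i'}(z_i)=0$.

Put $a_*=e^{-\lambda\varphi(1/\beta)}$ and $a^*=1/(1+\lambda(1-\beta))$.

*Case $a_*\ge a^*$.* The quadruple $(a_*,1-a_*,\beta,\lambda)$ has type II. Take $a_i'=a_*$ and $z_i=1$ for all $i$. Then $g_{a_*}(1)=0$, and Lemma 5 gives (11).

*Case $a_*<a^*$.* For $z\in(\beta,1]$ define
$$k(z)=\frac1{z+\lambda(z-\beta)},\qquad t(z)=\frac1z-k(z),\qquad a(z)=1-t(z).$$
These quadruples have $\mu=0$ and
$$c(z)=g_{a(z)}(z)=\lambda\varphi(z/\beta)-\log\big(1+\lambda(1-\beta/z)\big).$$
We have $c(1)>0$, while $c(z)<0$ for $z$ just above $\beta$. Let $z_0$ be the largest zero of $c$. The quadruples with $z\in[z_0,1]$ have type I, and $a(1)=a^*$.

If $a_i\ge a^*$, take $z_i=1$. Otherwise take $z_i\in[z_0,1]$ with $a(z_i)=a_i$, if there is one. If there is none, then $a_i<a(z_0)$ by continuity, and we take $z_i=z_0$.

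Set $a_i'=a(z_i)\in(0,1)$. Lemma 5 gives (11) once all but a small isotropic part of the noise in $S$ is absorbed into $X$. ∎

### C. Proof of Theorem 2

Rotate receiver 1 so that $\mathbf N=\operatorname{diag}(a_i)$. Note that $\prod_ia_i=|\mathbf H_2\mathbf H_2^T|/|\mathbf H_4\mathbf H_4^T|$.

For a code of length $n$, put $X=\mathbf H_2\mathbf x_2^n$, $W=\mathbf H_1\mathbf x_1^n$ and $S=\mathbf H_2\mathbf H_4^{-1}\mathbf y_2^n$, with the matrices acting on each letter. Then $Y=\mathbf y_1^n$ and $E|W|^2\le nP_1$. Define
$$r_n=\frac{h(Y)-h(T)}n,\qquad\sigma_n=\frac{h(S)-h(T)}n .$$
Apply Theorem 1 with $m=dn$ and minimize over $\beta$. By (2) and Lagrange duality,
$$\lambda r_n+\sigma_n\le\max_{\mathcal T}(\lambda r+\sigma)\quad\text{for all }\lambda>0 .$$
Hence some point of $\mathcal T$ dominates $(r_n,\sigma_n)$.

Fano's inequality gives
$$R_1\le r_n+o(1),\qquad R_2\le\frac{h(S)}n-\frac12\sum_i\log(2\pi ea_i)+o(1).$$
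Bound the entropies of $\mathbf H_4^{-1}\mathbf y_2^n$ and $\mathbf H_2^{-1}\mathbf y_1^n$ by their total variances. We obtain
$$R_2\le C_0+\frac d2\log\Big(1+\frac{d\|\mathbf H_4^{-1}\|^2}{P_2}\Big)+o(1),$$
$$R_1+R_2\le C_0+\sigma_n+\frac d2\log\Big(1+\frac{(d+P_1)\|\mathbf H_2^{-1}\|^2}{P_2}\Big)+o(1).$$
Both logarithmic terms are at most $\epsilon$. Compactness of $\mathcal T$ gives the outer bound.

For achievability, the Han–Kobayashi region [2], [20] with common signal $\mathbf u$ and time-sharing variable $J$ is
$$R_1\le I(\mathbf x_1;\mathbf y_1|\mathbf u,J),\qquad R_2\le I(\mathbf x_2;\mathbf y_2|J),$$
$$R_1+R_2\le I(\mathbf x_1,\mathbf u;\mathbf y_1|J)+I(\mathbf x_2;\mathbf y_2|\mathbf u,J).$$
Let $J$ specify $(p_i,x_i)$. Use Gaussian inputs with $\mathbf P=\operatorname{diag}(p_i)$, $\mathbf S_2=(P_2/d)\mathbf I$ and $\mathbf Q=\operatorname{diag}(q_i)$, where
$$q_i=\min\{1/x_i-1,\bar q\},\qquad\bar q=\frac{P_2}{d\|\mathbf H_2^{-1}\|^2}.$$
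The cap $\bar q$ ensures $\mathbf S_0\preceq\mathbf S_2$. The three bounds are at least $r$, $C_0$ and
$$C_0+\frac12E\sum_i\log\frac{a_i+q_i}{1+q_i}.$$
Without the cap, the last expression equals $C_0+\sigma$. The cap lowers each logarithm by at most $\log(1+1/\bar q)$, so the loss is at most $d/(2\bar q)\le\epsilon$.

The sum-rate statement follows from the two inclusions if $C_0\ge\epsilon$. If $C_0<\epsilon$, its lower bound is achieved by user 1 alone. ∎

### D. Proof of Theorem 3

Only the converse is needed. We use channel enhancement [21]. Put $\tilde{\mathbf N}=(\mathbf N^{-1}+\mathbf M)^{-1}\preceq\mathbf N$. Since $\mathbf M\mathbf Q=0$, we have $\tilde{\mathbf N}^{-1}\mathbf Q=\mathbf N^{-1}\mathbf Q$ and
$$(\mathbf Q+\tilde{\mathbf N})^{-1}=(\mathbf Q+\mathbf N)^{-1}+\mathbf M=\mathbf K^{-1}+\lambda\big[\mathbf K^{-1}-(\mathbf K+\mathbf P)^{-1}\big].$$
In particular $\tilde{\mathbf N}\prec\mathbf I$.

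Choose linear coordinates that diagonalize $\mathbf K$ and $\mathbf P$. Then $\mathbf Q+\tilde{\mathbf N}$, $\mathbf I-\tilde{\mathbf N}$ and $(\mathbf K+\mathbf P)^{-1}$ become diagonal, with entries $k_i$, $t_i$ and $\beta_i$. The last display says that $\mu_i=0$, and Condition 3 says that $c_i\ge0$. These quadruples therefore have type I.

Define $X,W,S,T,Y$ for a code as above. Let $\tilde S$ be $X$ plus independent Gaussian noise of covariance $\tilde{\mathbf N}$ per letter. Fano's inequality gives
$$(1+\lambda)n(R_1+R_2)-o(n)\le h(Y)+\lambda I(X;S)+\big\{\lambda[h(Y)-h(T)]+I(X;\tilde S)-h(T)\big\}.$$

Let $\hat{\mathbf S}_1,\hat{\mathbf S}_2$ be the average covariances of the code. By (4) and Lemma 5, the braces are at most their value for Gaussian $(X,W)$ with covariances $(\mathbf Q,\mathbf P)$, plus
$$\frac{n\lambda}2\operatorname{tr}\big[(\mathbf K+\mathbf P)^{-1}\mathbf H_1(\hat{\mathbf S}_1-\mathbf S_1)\mathbf H_1^T\big].$$
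The first two terms are at most their Gaussian values at $(\hat{\mathbf S}_1,\hat{\mathbf S}_2)$.

The resulting bound is concave in $(\hat{\mathbf S}_1,\hat{\mathbf S}_2)$. At $(\mathbf S_1,\mathbf S_2)$ it has the same value and gradient as $n(C_a+\lambda C_b)$. By Condition 2 it is maximized there, so $R_1+R_2\le C_a$. ∎

## IV. Numerical Results

Let $d=2$, $\mathbf H_1=\mathbf H_4=\mathbf I$ and $P_1=13$, and let $\mathbf H_2$ have squared singular values $1/7$ and $56$. For $\lambda=1$ and $\beta=1/8$, the maximizers in (3) are $x=(1/2,1)$. They give $p=(6,7)$ and $r=\sigma=\frac12\log32$. Since $\min\{r,\sigma\}\le(r+\sigma)/2$, this point is optimal, and
$$\Big|C^*-\log(P_2/2)-\tfrac12\log32\Big|\le105/P_2 .$$
The table lists the limiting sum rates in excess of $C_0$.

| Strategy or bound | Bits |
|---|---|
| Treat all interference as noise, $x=(0,0)$ | 0 |
| Decode all interference, $x=(1,1)$ | 1.50 |
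| Decode the strong direction only, $x=(0,1)$ | 1.90 |
| Sum-rate capacity, $x=(1/2,1)$ | 2.50 |
| Upper bound from maximizing $r$ and $\sigma$ separately | 2.90 |

For an exact example, let $\mathbf H_1=\mathbf I$, and let $\mathbf H_2,\mathbf H_4$ be diagonal with
$$\mathbf H_2^2=\operatorname{diag}(125,212),\qquad\mathbf H_4^2=\operatorname{diag}(875,53/50).$$
Then $a=(1/7,200)$. Take $P_1=13$ and $P_2=57/125+14/53$. The conditions of Theorem 3 hold with $\lambda=1$ and
$$\mathbf S_1=\operatorname{diag}(6,7),\qquad\mathbf S_2=\operatorname{diag}(57/125,14/53),\qquad\mathbf S_0=\operatorname{diag}(1/125,0).$$
The sum-rate capacity is exactly 7 bits per channel use.

## V. Conclusion

For square invertible MIMO ZICs with orthogonal $\mathbf H_1$, Gaussian rate splitting with power control achieves the capacity region to within $O(1/P_2)$, for every mixture of weak and strong directions. For general $\mathbf H_1$ it achieves the sum-rate capacity under the conditions of Theorem 3. The high-power region for general $\mathbf H_1$ and the exact region at finite power are not settled here.

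## Appendix

### A. Proof of Lemma 1

For a feasible $\psi$, Gibbs' and Jensen's inequalities give
$$h(Y)\le E[w(Y)-\psi(Y)]\le E[w(Y)-\psi(T)],$$
which proves (4).

By convexity, $e^{\psi(y)}$ is at most the average of $e^\psi$ over the unit ball at $y$. Hence $\psi(y)\le C(1+|y|^2)$. Feasible functions with $E\psi(T)$ bounded below are therefore bounded in $L^1(p)$. Being convex, they satisfy uniform bounds
$$|\psi(y)|\le C(1+|y|^2),\qquad|\nabla\psi(y)|\le C(1+|y|). \tag{12}$$
A minimizing sequence thus has a locally uniform subsequential limit. By Fatou's lemma and dominated convergence, this limit $\psi$ is a minimizer. Put $\nu=e^{\psi-w}$.

Let $g$ be convex and Lipschitz. Comparing $\psi$ with the normalization of $(1-\delta)\psi+\delta g$ gives
$$\int\frac{e^{\delta(g-\psi)}-1}\delta\,\nu\ge E(g-\psi)(T),\qquad0<\delta\le1 .$$
The integrand is integrable at $\delta=1$ and decreases as $\delta\downarrow0$. So $g-\psi\in L^1(\nu)$ and $\int(g-\psi)\nu\ge E(g-\psi)(T)$.

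Taking $g=0$ gives $\int\psi\nu\le E\psi(T)$. Taking large multiples of $g$ gives $\int g\nu\ge Eg(T)$. Strassen's theorem [22] states that two integrable laws ordered in this way have a martingale coupling. So there is $Y^*\sim\nu$ with $E[Y^*|T]=T$.

The nonnegative variable $\psi(Y^*)-\psi(T)-\nabla\psi(T)\cdot(Y^*-T)$ has nonpositive mean, so it vanishes. Both vectors have densities, and hence $\nabla\psi(Y^*)=\nabla\psi(T)$ and $E\psi(Y^*)=E\psi(T)$.

Finally, $\nu$ has a finite first moment, so $h(\nu)<\infty$. Thus $\int w\nu=\int\psi\nu+h(\nu)$ is finite and $Y^*\in L^2$. Equality in (4) follows. ∎

### B. Proof of Lemma 2

Write $V=w-\psi$, $\nu=e^{-V}$, $Y=Y^*$ and $A=E[T|\Xi]=E[Y|\Xi]$. Then
$$E(Y_i-A_i)^2=\pi_i+E(T_i^\circ)^2 .$$
We also use the following fact. If $M$ is a monotone map, then $E[M(U)\cdot(U-E[U|\Xi])]\ge0$, as one sees from two conditionally independent copies of $U$. Applied to the monotone map $y/v+\nabla\log p(y)$, it gives (7).

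*Proof of (5).* We linearize a transport inequality, as in [23]. Let $F$ be a truncation of $y\mapsto y_i$, and put $f=F-E[F(Y)|\Xi]$, viewed as a function of $y$. For small $\delta>0$ let $\nu'=(1+\delta f)\nu$. The law of $\nabla\psi$ is the same under $\nu$ and $\nu'$.

Let $Y_0\sim\nu$ and $Y_1\sim\nu'$ be the images of $\Xi+\tau Z'$ under the quadratic optimal transport maps. These maps maximize correlation with $\Xi+\tau Z'$. Comparing with the couplings in which $\Xi=\nabla\psi(Y_j)$, we get
$$E[\Xi\cdot Y_j-\psi^*(\Xi)]\ge E\psi(Y_j)-O(\tau),\qquad j=0,1,$$
where $\psi^*$ is the convex conjugate. For $Y_s=(1-s)Y_0+sY_1$, Fenchel's inequality then gives
$$E\psi(Y_s)\ge(1-s)E\psi(Y_0)+sE\psi(Y_1)-O(\tau).$$

Entropy is concave along the linear interpolation of two optimal maps from a common source [24, Sec. 9.3]. Together with the strong convexity of $w$, this yields
$$0\le D(Y_s\|\nu)\le sD(\nu'\|\nu)-\tfrac12s(1-s)\beta_iE(Y_{1,i}-Y_{0,i})^2+O(\tau).$$
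Since $F$ is 1-Lipschitz in $y_i$,
$$E(Y_{1,i}-Y_{0,i})^2\ge\big(EF(Y_1)-EF(Y_0)\big)^2=\delta^2(Ef^2)^2 .$$
Also $D(\nu'\|\nu)=\frac12\delta^2Ef^2+o(\delta^2)$. Letting $\tau$, $s$ and $\delta$ tend to zero in that order gives $\beta_iEf^2\le1$. Removing the truncation proves (5).

*A comparison inequality.* Let $\chi$ be the gradient of a smooth convex function, and suppose that $\chi$ and all its derivatives are bounded. We claim that
$$E[\rho\cdot\chi(\Xi)]\le E[\nabla V(Y)\cdot\chi(\Xi)]. \tag{13}$$

Let $\psi_k$ be mollified Lipschitz convex approximations of $\psi$. Choose them to converge locally uniformly under a common quadratic bound. Then $\int\psi_k(\nu-p)\to0$. Choose $s_k\downarrow0$ with $\int\psi_k(\nu-p)=o(s_k)$, and choose $\delta_k>0$ with $\delta_k\operatorname{Lip}(\psi_k)\to0$. Consider the uniformly elliptic equation
$$u-s_k\operatorname{div}\big(\chi(\nabla u)+\delta_k\nabla u\big)=\psi_k. \tag{14}$$

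It has a smooth solution $u_k$ with $u_k-\psi_k$, $\nabla u_k$ and $\nabla^2u_k$ bounded. To see this, solve the convex variational problem on balls with boundary data $\psi_k$. Comparison with $\psi_k\pm C$ bounds the solutions independently of the radius. The interior De Giorgi–Nash and Schauder estimates [25] are uniform in the center and the radius, so we can pass to the limit.

We show that $u=u_k$ is convex by Korevaar's maximum principle [26]. The function
$$\Phi(x,y)=2u(\tfrac{x+y}2)-u(x)-u(y)$$
is bounded above. Maximize $\Phi-\tau\sqrt{1+|x|^2}-\tau\sqrt{1+|y|^2}$. At the maximum, the gradients of $u$ at $x$, $y$ and the midpoint differ by $O(\tau)$, and
$$2\nabla^2u(\tfrac{x+y}2)-\nabla^2u(x)-\nabla^2u(y)\preceq2\tau\mathbf I .$$
Substitute (14) at the three points. The coefficient matrix $\nabla\chi+\delta_k\mathbf I$ is positive definite and Lipschitz, $\nabla^2u$ is bounded, and $\psi_k$ is convex. So $\Phi(x,y)\le O(\tau)$. Letting $\tau\to0$ gives $\Phi\le0$ everywhere.

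Since $u_k$ is convex and $u_k-\psi_k$ is bounded, $\operatorname{Lip}(u_k)\le\operatorname{Lip}(\psi_k)$. The flux in (14) is therefore uniformly bounded, and $u_k\to\psi$ in distributions. For convex functions this implies $\nabla u_k\to\nabla\psi$ almost everywhere. Jensen's inequality and integration by parts give
$$0\le\int u_k(\nu-p)=o(s_k)-s_k\int\big(\chi(\nabla u_k)+\delta_k\nabla u_k\big)\cdot\nabla(\nu-p).$$
Since $\nabla\nu,\nabla p\in L^1$, dominated convergence proves (13).

Taking $\chi(\xi)=R\tanh(\xi_i/R)e_i$ in (13) and letting $R\to\infty$ proves (8).

*Proof of (6).* Write $A=\alpha(\Xi)$. Since $T\in\partial\psi^*(\Xi)$ and this set is closed and convex, $\alpha(\Xi)\in\partial\psi^*(\Xi)$ almost surely. We approximate $\alpha$ in $L^2$ by maps that are allowed in (13).

By Lusin's theorem there are compact sets $K_R$ with $R^2\Pr(\Xi\notin K_R)\to0$ on which $\alpha$ is continuous, $\alpha(\xi)\in\partial\psi^*(\xi)$, and $|\xi|,|\alpha(\xi)|\le R$. Take a finite $\delta$-net $\{\xi_j\}$ of $K_R$. Let $l_j$ be the affine function that supports $\psi^*(\xi)+|\xi|^2/(2R^2)$ at $\xi_j$, with slope $\alpha(\xi_j)+\xi_j/R^2$.

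At $\xi\in K_R$, the gap between this function and $l_j$ lies between $|\xi-\xi_j|^2/(2R^2)$ and $4R|\xi-\xi_j|$. Every index that maximizes $l_j(\xi)$ thus has $|\xi-\xi_j|^2\le8R^3\delta$. The map
$$\chi=\nabla\Big(\kappa^{-1}\log\sum_je^{\kappa l_j}\Big)$$
is allowed in (13) and is bounded by $2R$. Letting $\kappa\to\infty$, $\delta\to0$ and $R\to\infty$ in that order gives $\chi(\Xi)\to A$ in $L^2$. Hence $E[\rho\cdot A]\le E[\nabla V(Y)\cdot A]$.

Now $E[\rho\cdot T]=m=E[\nabla V(Y)\cdot Y]$ and $\nabla V(Y)=\nabla w(Y)-\Xi$. Therefore
$$E[\rho^\circ\cdot T^\circ]\ge E[\nabla w(Y)\cdot(Y-A)]\ge\sum_i\beta_iE(Y_i-A_i)^2,$$
where the last step uses the monotonicity of $\nabla w(y)-\mathbf By$. This is (6). ∎

### C. Proof of Lemma 4

Use the coordinates $u=\log(1+t/k)$ and $\ell=\log(z/\beta)$, so that $\theta=e^\ell(1+d\ell/du)$. Define
$$\eta(s)=\frac1{1-e^{-s}}-\frac1s,\qquad L(\ell)=\ell\eta(\ell),\qquad b(u)=\frac u{e^u-1}.$$
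Then $\frac12<\eta(s)<\min\{1,\frac12+\frac s{12}\}$, and
$$\varphi(e^\ell)=(1-e^{-\ell})L,\qquad(1-e^{-\ell})L'=\ell-L>0,\qquad b'=-\eta b .$$

First consider the curve $L(\ell)=\kappa b(u)$, where $0<\kappa\le1$. Along it $\eta(\ell)(\eta(\ell)-\frac12)\le b(u)/12$. On the other hand, $\eta_0=1/(1+\eta(u))$ satisfies
$$\eta_0\big(\eta_0-\tfrac12\big)=\frac{b(u)(e^u-1-u)}{2u^2(1+\eta(u))^2}\ge\frac{b(u)\,(\frac12+\frac u6+\frac{u^2}{24})}{2(\frac32+\frac u{12})^2}\ge\frac{b(u)}{12}.$$
Thus $\eta(\ell)\le\eta_0$. The slope of the curve is $-(1-e^{-\ell})\eta(u)\eta(\ell)/(1-\eta(\ell))$, and so
$$e^{-\ell}-1\le d\ell/du<0. \tag{15}$$

*Type II.* The terminal point lies on such a curve. Follow the curve with $\lambda=u/\varphi(e^\ell)$. Then $c=0$, and $\mu=(1/\kappa-1)(1-e^{-u})/k$ is nondecreasing.

*Type I.* Put $\lambda=(e^u-1)/(1-e^{-\ell})$, so that $\mu=0$ and $c=(e^u-1)L-u$. From the terminal point, solve backwards the locally Lipschitz equation
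$$\frac{d\ell}{du}=\max\Big\{e^{-\ell}-1,\ \frac{1-e^uL}{(e^u-1)L'}\Big\}.$$
The first entry gives $\theta=1$ and the second gives $c'=0$. Hence $c'\ge0$, and at each point either $\theta=1$ or $c'=0$.

By (15), the curve with $\kappa=1$, on which $c=0$, solves this equation. Uniqueness therefore keeps $c\ge0$. Then $e^uL\ge e^ub(u)>1$, so (15) holds along the solution and it extends down to $u=0$.

In both types, $\ell$ is bounded and bounded away from zero. The stated limits and $\lambda'>0$ follow. Inequality (15) also gives $\theta\ge1$ and $\theta\beta<z$.

For $x\ge\beta$ put
$$G(x)=f(x)+c'x-\lambda'x\varphi(x/\beta).$$
Differentiating the definitions of $c$ and $\mu$ along the path gives $G(z)=0$ and $G'(z)=-\mu'/z\le0$. Moreover $G(\beta)>0$. Since $G''(x)=2(1+\lambda)-\lambda'/x$ is increasing, $G$ is first concave and then convex.

If $G''(z)\le0$, then $G$ is concave on $[\beta,z]$. It is therefore nonnegative there, and $G'(z)<0$.

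If $G''(z)>0$, then $G\ge0$ on the convex part of $[\beta,z]$. On the concave part, $G\ge0$ because it is nonnegative at both endpoints. In type I we have $G'(z)=0$, so this second case holds, and $G\ge0$ for $x\ge z$ as well.

Finally, $f\ge0$ outside $(\beta,\theta\beta)$. If that interval is nonempty, then $c'=0$ and the interval lies in $(\beta,z)$, where $f\ge G\ge0$. So $f\ge0$ on $\mathbb R$, which also gives the required inequality on $[0,\beta]$. ∎
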